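# Sixteen variations on U-shaped learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Which abandoned conjectures must a language learner be allowed to take up again? Relative to the target language, a conjecture is correct, a proper subset, a proper superset, or incomparable. Permitting returns to some of these four kinds and forbidding the others gives sixteen constraints. They include decisive learning, non U-shaped learning and three of the variants of Carlucci, Jain, Kinber and Stephan. We determine all inclusions among the sixteen for explanatory, for vacillatory and for behaviourally correct learning from text. They give exactly five, ten and thirteen levels of learning power, respectively. In particular, there are three levels strictly between decisive and unrestricted explanatory learning. A constraint preserves the full power of explanatory learning if and only if it permits returns to proper supersets, or permits U-shapes together with returns of one more kind. It preserves the full power of behaviourally correct learning if and only if it permits both U-shapes and returns to proper subsets.

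## 1 Introduction

A learner is *U-shaped* if it finds a correct hypothesis, gives it up and later comes back to it. Developmental psychologists have often observed this behaviour [13]. In Gold's model [9] one can ask whether it is ever unavoidable. Fulk, Jain and Osherson [8] showed that it is for behaviourally correct learning (**Bc**). Baliga, Case, Merkle, Stephan and Wiehagen [1] showed that it is not for explanatory learning (**Ex**). They also proved that explanatory learners cannot always be made *decisive* [11], that is, free of returns altogether. For vacillatory learning (**Fex**) [5], forbidding U-shapes removes all power beyond **Ex** [3].

Carlucci, Jain, Kinber and Stephan [4] turned to returns to *wrong* conjectures. Three of their results are our starting point.

- An explanatory learner that returns only to correct conjectures can be made decisive.
- Explanatory and behaviourally correct learners never need to return to a conjecture that contains elements outside the target.
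- For vacillatory learners, forbidding returns to proper supersets of the target is restrictive, but does not cause a collapse to **Ex**.

We ask how far these results can be improved. A conjecture is of one of four kinds:

- (c) *correct*;
- (u) *undergeneralizing*, a proper subset of the target;
- (o) *overgeneralizing*, a proper superset of the target;
- (i) *incomparable* with the target.

For a set $P$ of kinds, $\mathbf{Ex}[P]$ denotes explanatory learning in which all returns are to conjectures of a kind in $P$. The notations $\mathbf{Fex}_n[P]$ and $\mathbf{Bc}[P]$ are analogous. Besides unrestricted learning, the papers above treat five choices of $P$. We classify all sixteen.

In Section 4 we show that the explanatory levels are exactly
$$\mathbf{Ex}[\emptyset]=\mathbf{Ex}[\mathsf c]\ \subset\ \mathbf{Ex}[\mathsf u],\ \mathbf{Ex}[\mathsf i]\ \subset\ \mathbf{Ex}[\mathsf{ui}]\ \subset\ \mathbf{Ex},$$
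with $\mathbf{Ex}[\mathsf u]$ and $\mathbf{Ex}[\mathsf i]$ incomparable. So the collapse to decisive learning in [4] extends to no other kind of return. U-shapes add nothing on their own, yet together with any second kind they give full power. The separations hold even against behaviourally correct learners, which strengthens the separation of **Ex** from decisive **Bc** in [1].

In Section 5 we find ten levels for $\mathbf{Fex}_n$, for every $n\ge 2$ and for $n=*$. Each of the four kinds is needed for full power. In Section 6 we show that $\mathbf{Bc}[P]\subseteq\mathbf{Bc}[Q]$ holds only if $P\subseteq Q$ or $Q$ contains both $\mathsf c$ and $\mathsf u$. Thus the simulation for **Bc** in [4] is optimal, and every other inclusion among the sixteen is trivial or follows from it. Section 7 summarizes the results.

Several of our tools come from earlier work. Lemma 5 is the argument of [8]. Sorting languages by their least non-element and allocating them with the help of the halting problem goes back to [1]; Kötzing and Palenta [10] recast that proof as a priority argument. Spoiling a conjecture once it is seen to be unstable is the *poisoning* of [1,6,10]. The new difficulty is that the learner we build is itself constrained. It must force its opponent into a return of a prescribed kind, while making no return of any other kind.

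## 2 Notation and Preliminaries

Recursion theoretic notation follows [12]. $\mathbb N$ is the set of natural numbers, $W_p$ is the r.e. language with grammar $p$, and $K$ is the halting problem. The pairing function $\langle\cdot,\cdot\rangle$ satisfies $\langle x,y\rangle\ge y$. The symbol $\subset$ denotes proper inclusion. Between sequences, $\subseteq$ and $\subset$ denote the prefix and proper prefix relations.

Sequences range over $\mathbb N\cup\{\#\}$, where $\#$ is a pause, and $\lambda$ is the empty sequence. The set of numbers occurring in $\sigma$ is $\mathrm{content}(\sigma)$. $\mathrm{SEG}(L)$ is the set of finite sequences with content in $L$. A *text* for $L$ is an infinite sequence with content $L$. A *learner* is a total recursive map from finite sequences to grammars.

**Definition 1** [9,7,5]. A learner $M$ **Bc**-*identifies* $L$ if, on every text for $L$, almost all of its outputs are grammars for $L$. It $\mathbf{Fex}_n$-*identifies* $L$ if in addition, on every such text, almost all outputs come from a set of at most $n$ grammars. For $n=*$, any finite set is allowed. **Ex** is $\mathbf{Fex}_1$. A class is identified if each of its members is.

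We use the locking sequence lemma [2] in the following form. If $M$ **Bc**-identifies $L$, then there is $\alpha\in\mathrm{SEG}(L)$ such that $W_{M(\tau)}=L$ for all $\tau\in \mathrm{SEG}(L)$ extending $\alpha$.

Fix a uniformly recursive list $M_0,M_1,\dots$ of learners that contains a delayed version of every learner. On input $\tau$, a delayed version repeats the output for the longest prefix on which the original halts within $|\tau|$ steps; the output on $\lambda$ is built in. Delaying preserves every criterion in this paper. We write $H_e(\sigma)$ for $W_{M_e(\sigma)}$.

## 3 Four kinds of returns

**Definition 2.** $M$ *returns to $A$ at $\tau$* if there are $\rho\subset\sigma\subset\tau$ with $W_{M(\rho)}=W_{M(\tau)}=A\neq W_{M(\sigma)}$.

The *kind* of $A$ relative to $L$ is $\mathsf c$ if $A=L$, $\mathsf u$ if $A\subset L$, $\mathsf o$ if $A\supset L$, and $\mathsf i$ otherwise.

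**Definition 3.** Let $\mathbf J$ be $\mathbf{Ex}$, $\mathbf{Fex}_n$ or $\mathbf{Bc}$, and let $P$ be a set of kinds. $M$ is a $\mathbf J[P]$-*learner* for $\mathcal L$ if it $\mathbf J$-identifies $\mathcal L$ and has the following property. Whenever $L\in\mathcal L$, $\tau\in\mathrm{SEG}(L)$ and $M$ returns to $A$ at $\tau$, the kind of $A$ relative to $L$ is in $P$. We write $\mathbf J[P]$ for the collection of classes having such a learner.

Sets of kinds are written as words. In the notation of [4],
$$\mathbf{DecJ}=\mathbf J[\emptyset],\quad \mathbf{WrDJ}=\mathbf J[\mathsf c],\quad \mathbf{OIDJ}=\mathbf J[\mathsf{cu}],\quad \mathbf{OGDJ}=\mathbf J[\mathsf{cui}],\quad \mathbf{NUShJ}=\mathbf J[\mathsf{uoi}].$$
Also $\mathbf J=\mathbf J[\mathsf{cuoi}]$, and $P\subseteq Q$ implies $\mathbf J[P]\subseteq\mathbf J[Q]$. We need the following known results. Theorem numbers refer to the preprint version of [4].

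**Theorem 4.**

(a) [1] If $\mathbb N\in\mathcal L\in\mathbf{Ex}$, then $\mathcal L\in\mathbf{Ex}[\emptyset]$.

(b) [4, Theorem 21, Corollary 28] $\mathbf{Fex}_*[\mathsf c]=\mathbf{Ex}[\mathsf c]=\mathbf{Ex}[\emptyset]$.

(c) [4, Theorem 22, Corollary 28] $\mathbf{Fex}_*[\mathsf{cu}]=\mathbf{Ex}[\mathsf{cu}]=\mathbf{Ex}$.

(d) [4, Theorem 48] $\mathbf{Bc}[\mathsf{cu}]=\mathbf{Bc}$.

(e) [4, Theorem 36] $\mathbf{Bc}[\mathsf c]\not\subseteq\mathbf{Bc}[\mathsf{uoi}]$.

Call $\sigma$ an *overshoot* of $M_e$ if $\mathrm{content}(\sigma)\subset H_e(\sigma)$. This property is r.e.

**Lemma 5** [8]. *If $\sigma$ is an overshoot of $M_e$, and $M_e$ **Bc**-identifies both $\mathrm{content}(\sigma)$ and $H_e(\sigma)$, then $M_e$ returns to $H_e(\sigma)$ at some $\tau\in\mathrm{SEG}(H_e(\sigma))$.*

**Proof.** Extend $\sigma$ by pauses until $M_e$ conjectures $\mathrm{content}(\sigma)$. Then continue with a text for $H_e(\sigma)$. ∎

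## 4 Explanatory Learning

We begin with two ways of retaining full power. The first is essentially the argument of [1] that U-shapes are unnecessary. The second shows that returns to proper subsets and to proper supersets can be avoided simultaneously.

**Theorem 6.** $\mathbf{Ex}=\mathbf{Ex}[\mathsf o]=\mathbf{Ex}[\mathsf{ci}]$.

**Proof.** Let $M$ **Ex**-identify $\mathcal L$. By Theorem 4(a) we may assume $\mathbb N\notin\mathcal L$. Put $V_\sigma=\mathrm{content}(\sigma)\cup W_{M(\sigma)}$. Call $\sigma$ *good* if $M(\sigma\eta)=M(\sigma)$ for all $\eta\in\mathrm{SEG}(V_\sigma)$. The sequences that are not good form an r.e. set.

The grammar $h(\sigma)$ enumerates $V_\sigma$, producing only numbers below $s$ in its first $s$ steps. Suppose it discovers at a step $s>\max(\mathrm{content}(\sigma))$ that $\sigma$ is not good. It then switches to enumerating a *poison*. The poison is $\mathbb N$ for the first equality, and $\mathbb N-\{\langle\sigma,s\rangle\}$ for the second. In all cases $\mathrm{content}(\sigma)\subseteq W_{h(\sigma)}$.

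Define $v(\lambda)=\lambda$. For $\tau=\tau'x$, let $\sigma=v(\tau')$ and look for the least $\eta$ such that
$$|\eta|\le|\tau|,\qquad \mathrm{content}(\eta)\subseteq\mathrm{content}(\tau),\qquad M(\sigma\eta)\ne M(\sigma).$$
Put $v(\tau)=\sigma\eta\tau$ if there is one, and $v(\tau)=\sigma$ otherwise. The new learner is $M'(\tau)=h(v(\tau))$.

On a text for $L\in\mathcal L$, the value of $v$ changes only finitely often. Otherwise its values would converge to a text for $L$ on which $M$ diverges. After the final value $\sigma$, no data from $L$ change the output of $M$. Hence $V_\sigma=L$ and $\sigma$ is good, so $M'$ **Ex**-identifies $\mathcal L$.

Suppose $M'$ returns to $A$ at $\tau\in\mathrm{SEG}(L)$, where $L\in\mathcal L$. Then $A=W_{h(\sigma)}=W_{h(\sigma')}$, where $\sigma'=v(\tau)$ and $\sigma\subset\sigma'$ is an earlier value of $v$. The sequence $\eta$ that displaced $\sigma$ has its content in $\mathrm{content}(\sigma')\subseteq A$. So $\sigma$ is not good, and $A$ is its poison. For the first equality we are done, since $A=\mathbb N\supset L$.

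For the second equality, different sequences have different poisons. Thus $\sigma'$ is good and $A=V_{\sigma'}$. If $L\subseteq A$, then no data from $L$ change the output of $M$ after $\sigma'$, and so $A=L$. Otherwise $L$ contains the one number missing from $A$. As $L\ne\mathbb N$, the two sets are then incomparable. ∎

We now come to the main lower bound.

**Theorem 7.** *For each $t\in\{\mathsf o,\mathsf u,\mathsf i\}$ there is a class $\mathcal L_t\in\mathbf{Ex}[t]$ such that $\mathcal L_t\notin\mathbf{Bc}[Q]$ whenever $Q\subseteq\{\mathsf u,\mathsf i\}$ and $t\notin Q$.*

The case $t=\mathsf o$ is essentially the construction of [1]. In the other two cases, we lead the opponent through three conjectures, the second of which is visibly different from the other two. We then make the first and third equal, by punishing every deviation from a fixed set $A$ with Lemma 5.

**Proof.** *Cell $m$* consists of the sets whose least non-element is $m$. A sequence lies in cell $m$ if its content does. A *description* is one of the following:

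- the symbol *blank*;
- *set*$(H)$, where $H$ is given by a grammar;
- *game*$(e,\alpha)$, where $\alpha$ is a finite sequence.

We first define a procedure for each cell, relative to a recursive function $f(m,s)$ whose values are descriptions. Afterwards we define $f$, in such a way that $\lim_s f(m,s)$ exists for all $m$.

***The procedure for cell $m$.*** Put $\Omega=\mathbb N-\{m\}$. The procedure runs in stages, which are grouped into *epochs* of at least one stage each. Each epoch has an *offer*, consisting of a class of languages and a rule for choosing a conjecture. Unless stated otherwise, the rules are as follows.

- For an offer $\{H\}$, conjecture $H$.
- For an offer $\{C,H\}$ with $C\subseteq H$ and $C$ finite, conjecture $C$ if all the data lie in $C$, and $H$ otherwise.

An epoch has one grammar for each of the finitely many sets that its rule may conjecture. While the epoch lasts, this grammar enumerates its set, finitely many numbers per stage. No grammar of cell $m$ is ever allowed to enumerate $m$.

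When an epoch ends, its grammars are put into one of three *bins* $X_1,X_2,X_3$. At each stage a bin is a finite set. Putting a grammar into a bin means adding to the bin all that the grammar has enumerated. From then on the grammar enumerates the bin.

The procedure *restarts* at stage $0$ and whenever $f(m,s)\ne f(m,s-1)$. At a restart, all its earlier grammars are put into $X_1$, including those in the other two bins. Then $[0,m)$ is added to $X_1$, and $X_2,X_3$ are reset to $[0,m)$. The procedure now follows the description $f(m,s)$ until the next restart. For *blank* it offers $\{[0,m)\}$. For *set*$(H)$ it offers $\{H\}$.

For *game*$(e,\alpha)$ it goes through the phases below, where $C_j=\mathrm{content}(\sigma_j)$ and $H_j=H_e(\sigma_j)$. Epochs of Phase 1 go into $X_1$, those of Phase 2 into $X_2$, and those of Phases 3 and 4 into $X_3$.

*Phase 1.* Offer $\{\Omega\}$. Search for $\sigma_1\supseteq\alpha$ in cell $m$ and $a\in\Omega-C_1$ with $C_1\cup\{a\}\subseteq H_1$. When they are found, offer $\{C_1,H_1\}$ forever if $t=\mathsf o$. Otherwise go to Phase 2.

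*Phase 2.* Offer $\{\Omega-\{a\}\}$. Search for $\sigma_2\supset\sigma_1$ in $\mathrm{SEG}(\Omega-\{a\})$ and $b\in H_2$ with $b\notin C_2\cup X_1\cup\{a,m\}$. When they are found, add $b$ to $X_2$. Note that $b>m$ and $a\notin X_2$.

*Phase 3.*

- If $t=\mathsf u$, choose a finite $A$ with $X_1\cup C_2\cup\{a\}\subset A\subseteq\Omega-\{b\}$. Offer $\{A\}$, with the rule that on input $\tau$ the conjecture is $\mathrm{content}(\tau)\cap A$. Search for $\sigma_3\supset\sigma_2$ with $C_3=A\subseteq H_3$.
- If $t=\mathsf i$, put $A=\Omega-\{b\}$ and offer $\{A\}$. Search for $\sigma_3\supset\sigma_2$ in $\mathrm{SEG}(A)$ with $a\in C_3\subset H_3$.

*Phase 4.*

- If $t=\mathsf u$, add $A$ to $X_1$ and change the offered class to $\{D: [0,m)\subseteq D\subset A\}$. The epoch, its rule and its grammars remain those of Phase 3.
- If $t=\mathsf i$, run the following two epochs for each pair $(d,j)\in A\times\{1,3\}$ in turn.
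  - (a) Add $d$ to $X_1$ and to $X_3$. Add to $X_3$ an element of $A-X_1$. Offer the finite set $X_3$ until a stage $s$ with $f(b,s)=$ *blank*.
  - (b) Offer $\{C_j,H_j\cap A\}$ until $d$ appears in $H_j$.

Phase 4 is interrupted as soon as some $x\in H_j-A$ appears, for $j=1$ or $j=3$. The procedure then goes to Phase 5.

*Phase 5.* Choose two different numbers outside $X_1\cup X_2\cup X_3\cup C_j\cup\{x,m\}$. Add one to $X_1$ and the other to $X_3$. Offer $\{C_j,H_j\}$ forever.

The part of the procedure after its last restart is its *final run*. Cell $m$ contributes to $\mathcal L_t$ the class finally offered in its last epoch. If there is no last epoch, it contributes nothing. On an input $\tau$ in cell $m$, our learner $M$ follows the rule in force in that cell at stage $|\tau|$.

***The allocation of cells.*** The *requirements* are the pairs $(e,\alpha)$, in a fixed priority order. A requirement is *free*, *waiting* or *settled*. Initially all are free. A waiting requirement has a *claim*, consisting of an r.e. set and a description.

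The following algorithm uses the oracle $K$. At step $m$ it considers the first $m+1$ requirements. Such a requirement $(e,\alpha)$ *asks* for cell $m$ if either

- it is free and $\mathrm{content}(\alpha)\subseteq[0,m)$, or
- it is waiting and $m$ is not in the set of its claim.

If none asks, the cell is blank. Otherwise the requirement $(e,\alpha)$ of highest priority among those asking gets the cell, and the others that asked become or remain free. There are three cases.

1. $(e,\alpha)$ is waiting. The cell receives the description in its claim, and the requirement is settled.
2. $(e,\alpha)$ is free, and some $\sigma\supseteq\alpha$ in cell $m$ satisfies $\mathrm{content}(\sigma)\cup\{m\}\subseteq H_e(\sigma)$. The cell receives *set*$(\mathrm{content}(\sigma))$. The requirement waits with the claim $(H_e(\sigma),\mathit{set}(H_e(\sigma)))$.
3. Otherwise the cell receives *game*$(e,\alpha)$. If the final run of this cell finds a number $b$ in Phase 2, the requirement waits with the claim $(\mathbb N-\{b\},\mathit{blank})$. If not, it is settled.

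Let $f(m,s)$ be the description given to cell $m$ when this algorithm runs for $s$ steps with the stage $s$ approximation to $K$. If no description has been given by then, let $f(m,s)$ be *blank*.

Case 3 refers to $f$, and the relativized recursion theorem permits this. To see that the algorithm does not get stuck, argue by induction on $m$. The description of cell $m$ is produced before its final run is consulted. Hence $f(m,\cdot)$ converges to that description. The oracle $K$ can then find the last restart and decide whether Phase 2 ends after it.

A claim made at step $m$ has a set containing $[0,m]$. So the requirement next asks for exactly the cell in which that set lies, if there is such a cell. In Case 3 of the allocation, the failure of Case 2 ensures that $m\notin H_1\cup H_3$ in the final run. Consequently all languages offered or conjectured in a final run lie in the right cell. In particular $\mathbb N\notin\mathcal L_t$.

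A cell can contribute nothing only if $t=\mathsf i$ and its final run has infinitely many epochs in Phase 4. Then $f(b,s)$ is blank infinitely often. So cell $b>m$ is blank and contributes $[0,b)$. Therefore infinitely many cells contribute, and

$$\text{every finite set is contained in a member of }\mathcal L_t. \tag{1}$$

**Claim 8.** $\mathcal L_t\in\mathbf{Ex}[t]$.

*Proof.* On a text for a member of $\mathcal L_t$, the input eventually stays in the cell of that member. The rule of the last epoch then settles on one correct grammar. So $M$ **Ex**-identifies $\mathcal L_t$. For $t=\mathsf o$ the claim follows from Theorem 6. Assume now $t\in\{\mathsf u,\mathsf i\}$.

Conjectures on inputs in cell $m$ denote sets in cell $m$, and the cell of the input never decreases. So any return takes place within one cell. There $M$ conjectures $X_1$, then $X_2$, then $X_3$, and then the sets of the last epoch. Here the bins have their final values, and any of these blocks may be absent. We go through the possible ends of the final run.

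- *The description is not a game, or the run stays in Phase 1.* Then $X_1$ is followed by a single language, and there is no return.

- *The run stays in Phase 2, or in Phase 3 with $t=\mathsf i$.* At most two finite bins are followed by one infinite language. There is no return.

- *The run reaches Phase 5.* The sets $X_1,X_2,X_3,C_j,H_j$ are pairwise different. Indeed, the two new numbers separate $X_1$ and $X_3$ from each other and from $C_j$. The number $x$ separates $H_j$ from these three sets. Finally, $X_2$ contains $b$, which is not in $X_1\cup X_3\cup C_j$, and omits $a$, which is in $H_j$. There is no return.

- *$t=\mathsf u$ and the run stays in Phase 3 or 4.* After $X_1$ and $X_2\not\subseteq A$ comes a non-decreasing sequence of subsets of $A$. So a return at $\tau$ must be to $X_1=\mathrm{content}(\tau)\cap A$. In Phase 3 we have $X_1\subset A$, and in Phase 4 we have $X_1=A$. In both cases $X_1\notin\mathcal L_t$. Thus $X_1$ is a proper subset of every member of $\mathcal L_t$ containing $\mathrm{content}(\tau)$.

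- *$t=\mathsf i$ and the last epoch is in Phase 4.* Then $X_1$ and $X_3$ are different subsets of $A$, both containing $d$, while $X_2\not\subseteq A$. A last epoch of type (a) conjectures $X_3$. A last epoch of type (b) conjectures $C_j$ and then $H_j\cap A$, and both of these are subsets of $A$ omitting $d$. There is no return.

- *$t=\mathsf i$ and there is no last epoch.* Then $X_1=X_3=A=\mathbb N-\{m,b\}$, and only $A$ can be returned to. Let $L\in\mathcal L_t$ contain the data at such a return. Since $[0,m)\subseteq L$ and cell $m$ contributes nothing, we have $m\in L$. So $L\not\subseteq A$. If $A\subseteq L$, then $L$ is $\mathbb N-\{b\}$ or $\mathbb N$. Neither is in $\mathcal L_t$, because cell $b$ is blank. The return therefore has kind $\mathsf i$. ∎

**Claim 9.** *If $M_e$ is a $\mathbf{Bc}[Q]$-learner for $\mathcal L_t$ and $Q\subseteq\{\mathsf u,\mathsf i\}$, then $t\in Q$.*

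*Proof.* Since $\mathsf c\notin Q$, Lemma 5 gives:

$$\text{no overshoot }\sigma\text{ of }M_e\text{ has both }\mathrm{content}(\sigma)\text{ and }H_e(\sigma)\text{ in }\mathcal L_t. \tag{2}$$

There is an $\alpha$ on no extension of which $M_e$ conjectures $\mathbb N$. If $M_e$ never conjectures $\mathbb N$, take $\alpha=\lambda$. Otherwise take a sequence on which it does. By (1), this sequence extends to an $\alpha$ on which $M_e$ conjectures a member of $\mathcal L_t$. A later conjecture $\mathbb N$ would, again by (1), be a return of kind $\mathsf o$.

Every requirement asks only finitely often. Indeed, once those of higher priority have stopped asking, it gets every cell it asks for, and so asks at most twice more. In particular $(e,\alpha)$ does not remain free forever. It does not wait forever either, since none of its claims has the set $\mathbb N$. So it is eventually settled.

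Let $m$ be the last cell that it gets while free. Any claim made at step $m$ is honoured. Case 2 at that step would thus contradict (2). Hence cell $m$ has the description *game*$(e,\alpha)$. If its final run finds $b$, then cell $b$ is blank.

The final run cannot stay in Phase 1, 2 or 3. If it did, the language on offer would belong to $\mathcal L_t$. A text for it extending $\alpha$, $\sigma_1$ or $\sigma_2$, respectively, would then supply the sequence being sought. For $t=\mathsf o$, the end of Phase 1 already contradicts (2), so no such $M_e$ exists.

Let $t\in\{\mathsf u,\mathsf i\}$. By (2), Phase 5 is never reached. Hence $H_1\cup H_3\subseteq A$.

- If $t=\mathsf u$, then $H_3=A$. Also $H_1=A$, since otherwise both $C_1$ and $H_1$ would be in $\mathcal L_t$.
- If $t=\mathsf i$, then every epoch (a) ends because cell $b$ is blank, and every epoch (b) ends by (2). So again $H_1=H_3=A$.

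As $b\in H_2-A$, the learner $M_e$ returns to $A$ at $\sigma_3$. By (1), choose $L\in\mathcal L_t$ containing $C_3\cup[0,b]$. If $t=\mathsf u$, then $A=C_3\subset L$. If $t=\mathsf i$, then $b\in L-A$, and $L$ omits some number above $b$, which lies in $A$. In both cases the return has kind $t$ relative to $L$. ∎

The theorem follows from Claims 8 and 9. ∎

**Corollary 10.** *$\mathbf{Ex}[P]=\mathbf{Ex}$ if and only if $P$ contains $\mathsf o$, $\mathsf{cu}$ or $\mathsf{ci}$. The other five sets satisfy*
$$\mathbf{Ex}[\emptyset]=\mathbf{Ex}[\mathsf c]\ \subset\ \mathbf{Ex}[\mathsf u],\ \mathbf{Ex}[\mathsf i]\ \subset\ \mathbf{Ex}[\mathsf{ui}]\ \subset\ \mathbf{Ex},$$
*and $\mathbf{Ex}[\mathsf u]$ and $\mathbf{Ex}[\mathsf i]$ are incomparable. There are exactly five levels.*

**Proof.** The equalities are Theorem 4(b,c) and Theorem 6. Theorem 7 shows that $\mathbf{Ex}[\mathsf u]$ and $\mathbf{Ex}[\mathsf i]$ are incomparable, which makes the inclusions next to them proper. Its case $t=\mathsf o$ gives the last proper inclusion. ∎

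## 5 Vacillatory Learning

We first identify the constraints under which vacillation is of no use. Part (b) below adapts the proof of [4, Theorem 27], with intersections in place of unions.

**Theorem 11.** (a) *If $\mathsf c\notin P$, then $\mathbf{Fex}_*[P]=\mathbf{Ex}[P]$.*

(b) $\mathbf{Fex}_*[\mathsf{co}]=\mathbf{Ex}$.

**Proof.** (a) Given a $\mathbf{Fex}_*[P]$-learner $M$, let $M'$ always output the grammar whose first use by $M$ is the most recent. A return of $M'$ at $\tau$ is a return of $M$, to the same language, at a prefix of $\tau$. On a text for a target $L$, the learner $M$ uses finitely many grammars, so $M'$ converges to some $p$. Some grammar for $L$ is used infinitely often, and its first use is no later than that of $p$. If $W_p\ne L$, then $M$ returns to $L$, contrary to $\mathsf c\notin P$.

(b) Let $M$ be a $\mathbf{Fex}_*[\mathsf{co}]$-learner. Link two grammars $p,q$ once its outputs contain the subsequence $p,q,p,q$. On a text for a target $L$, linked grammars either denote the same language or denote languages to which $M$ returns. In either case, $L\subseteq W_p$ if and only if $L\subseteq W_q$.

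The new learner outputs a canonical grammar for the intersection of the $W_p$ over the connected component of the current output of $M$. The grammars used infinitely often are correct, and they eventually become pairwise linked. So the component stabilizes, and the intersection is $L$. The reverse inclusion follows from Theorem 6. ∎

The remaining constructions deal with each $M_e$ in a separate *column*. For fixed $e$, put
$$\top=\langle e,0\rangle,\qquad \bot=\langle e,1\rangle,\qquad \Omega=\{\langle e,x\rangle:x\ge2\}.$$
We specify a class of nonempty subsets of $\Omega\cup\{\top,\bot\}$ and a learner for it, the learner being uniform in $e$. The full class is the union over all $e$. The full learner conjectures $\mathbb N$ until the first datum reveals the column, and never does so afterwards. It therefore suffices to check its returns within each column.

**Theorem 12.** *Let $P$ be one of $\mathsf{ci}$, $\mathsf{cuo}$, $\mathsf{cui}$, $\mathsf{coi}$. If $P\not\subseteq Q$, then $\mathbf{Fex}_2[P]\not\subseteq\mathbf{Fex}_*[Q]$.*

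**Proof.** We refine the diagonalization of Case [5]. Work in column $e$. A *candidate* is a chain $\rho_0\subset\rho_1\subset\rho_2\subset\rho_3$ in $\mathrm{SEG}(\Omega)$. Its set of grammars is
$$S=\bigcap_{k=1}^{3}\{M_e(\eta):\rho_{k-1}\subset\eta\subseteq\rho_k\}.$$
The candidate is *refuted* if $M_e(\tau)\notin S$ for some $\tau\in\mathrm{SEG}(\Omega)$ extending $\rho_3$. Refutation is an r.e. property. We use three facts.

(A) *If $M_e$ $\mathbf{Fex}_*$-identifies $\Omega$, then some candidate is not refuted.* Let $G(\rho)$ be the set of outputs of $M_e$ on proper extensions of $\rho$ in $\mathrm{SEG}(\Omega)$. Some $G(\rho)$ is finite, since otherwise we could build a text for $\Omega$ with infinitely many different outputs. Choose $\rho_0\in\mathrm{SEG}(\Omega)$ with $G(\rho_0)$ of least size. Then $G(\rho)=G(\rho_0)$ for all its extensions in $\mathrm{SEG}(\Omega)$. So we can extend three times, each time passing through all of $G(\rho_0)$.

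(B) *If the candidate is not refuted, $\mathrm{content}(\rho_3)\subseteq L\subseteq\Omega$, and $M_e$ identifies $L$, then $S$ contains a grammar for $L$.* To see this, extend $\rho_3$ to a text for $L$.

(C) *If $S$ contains grammars for two different languages, then $M_e$ returns to each of them at a prefix of $\rho_3$.* Both grammars occur in each of the three segments.

We enumerate two sets $X,Y$ in rounds. Round $k$ treats the $k$-th candidate and ends when that candidate is refuted. At its start choose $a<b$ in $\Omega$, larger than all numbers that occur in the candidate or have been chosen or enumerated before. During the round, enumerate $\Omega-\{a\}$ into $Y$ and $\Omega-\{b\}$ into $X$, in increasing order and at least one new number per stage. There are two exceptions.

- If $P=\mathsf{cuo}$, enumerate all of $\Omega$ into $X$.
- If $P=\mathsf{coi}$, replace $b$ by a larger, unused member of $\Omega$ whenever some $W_p$ with $p\in S$ is seen to contain all members of $\Omega$ below $b$.

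If there are infinitely many rounds, then $X=Y=\Omega$, and the class is $\{\Omega\}$. If there is a last round, the class is as follows.

| $P$ | Class |
|---|---|
| $\mathsf{ci}$ or $\mathsf{cuo}$ | $\{X,Y\}$ |
| $\mathsf{cui}$ | $\{X,Y,\Omega\cup\{\top\}\}$ |
| $\mathsf{coi}$, $b$ replaced finitely often | $\{X,Y\}$ |
| $\mathsf{coi}$, $b$ replaced infinitely often | $\{Y\}$ |

Our learner has one fixed grammar for each of $X$, $Y$ and $\Omega\cup\{\top\}$. It uses the last of these once $\top$ has appeared. Before that, on input $\tau$, it conjectures $X$ if the value of $a$ at stage $|\tau|$ occurs in $\tau$, and $Y$ otherwise.

With infinitely many rounds it $\mathbf{Fex}_2$-identifies $\Omega$ without any return. With a last round it identifies the class because $a\in X-Y$, and it returns only to $X$ or $Y$. In the last row of the table, and for $P=\mathsf{cuo}$, we have $Y\subset X=\Omega$. Otherwise $X$ and $Y$ are incomparable. In every case the kinds of $X$ and $Y$ relative to members of the class lie in $P$. So the full class is in $\mathbf{Fex}_2[P]$.

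Suppose $M_e$ is a $\mathbf{Fex}_*[Q]$-learner for the full class. By (A), column $e$ has a last round.

Let $P\ne\mathsf{coi}$. By (B) and (C), $M_e$ returns to both $X$ and $Y$ at prefixes of $\rho_3$. Every member of the class in this column contains $\mathrm{content}(\rho_3)$. Relative to these members, $X$ and $Y$ take all the kinds in $P$. Hence $P\subseteq Q$.

Let $P=\mathsf{coi}$. If $b$ had a final value, then (B) would give a grammar in $S$ for $X=\Omega-\{b\}$, and $b$ would be replaced again. So $b$ is replaced infinitely often. Since $S$ is finite, some $p\in S$ has $W_p\supseteq\Omega\supset Y$. By (B), $S$ also contains a grammar for $Y$. By (C), $M_e$ returns to $W_p$, and so $\mathsf o\in Q$. This settles the case $\mathsf o\notin Q$. If instead $\mathsf{ci}\not\subseteq Q$, use the class for $\mathsf{ci}$. ∎

**Corollary 13.** *Let $n\ge2$ or $n=*$. If $P$ contains neither $\mathsf{ci}$ nor $\mathsf{cuo}$, then $\mathbf{Fex}_n[P]=\mathbf{Ex}[P]$. For the other five sets, $\mathbf{Fex}_n[P]$ properly contains $\mathbf{Ex}$, and $\mathbf{Fex}_n[P]\subseteq\mathbf{Fex}_n[Q]$ if and only if $P\subseteq Q$. There are exactly ten levels.*

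**Proof.** The first assertion follows from Theorems 4(b,c), 6 and 11. The other five sets are the four of Theorem 12 and $\mathsf{cuoi}$, which is their union. Theorem 12 therefore gives the equivalence. Each of the five levels contains $\mathbf{Ex}$ by Theorem 6. The containment is proper by Theorem 12, because $\mathbf{Ex}\subseteq\mathbf{Fex}_*[\mathsf o]$. ∎

## 6 Behaviourally Correct Learning

For **Bc**, each kind of wrong conjecture matters on its own, unless Theorem 4(d) applies.

**Theorem 14.** *For each $t\in\{\mathsf u,\mathsf o,\mathsf i\}$ there is a class in $\mathbf{Bc}[t]$ that belongs to $\mathbf{Bc}[Q]$ only if $t\in Q$ or $\mathsf{cu}\subseteq Q$.*

**Proof.** Work in column $e$, and let $I_n$ consist of the first $n$ members of $\Omega$. Let $\alpha_0,\alpha_1,\dots$ list the sequences in $\mathrm{SEG}(\Omega)$ with nonempty content.

The construction has rounds. Round $k$ is cut off as soon as some $\tau\in\mathrm{SEG}(\Omega)$ extending $\alpha_k$ is found with $H_e(\tau)\not\subseteq\Omega$. Until then it runs through the following epochs, each lasting at least one stage.

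1. A *search epoch*, which lasts until an overshoot $\sigma\supseteq\alpha_k$ in $\mathrm{SEG}(\Omega)$ is found. Put $B=\mathrm{content}(\sigma)$.
2. For $n=0,1,2,\dots$ in turn:
   - a search epoch, which lasts until an overshoot $\tau_n\supset\sigma\#^n$ in $\mathrm{SEG}(\Omega)$ is found;
   - for each $\rho\in\{\sigma,\tau_0,\dots,\tau_n\}$ and each $d\in I_n$, a *test epoch* $(\rho,d)$, which lasts until $d$ appears in $H_e(\rho)$.

At its start, each epoch receives a *bound* $z$ larger than all earlier bounds. We choose $z$ so that $I_z$ contains the contents of all overshoots found so far, all numbers enumerated so far by the grammars $g(r,D)$ below, and, in a test epoch, the number $d$.

At stage $r$ we issue a grammar $g(r,D)$ for each $D\subseteq I_r$. Its *intended set* depends on the current epoch and its bound $z$. It is
$$\begin{cases}D,&\text{if }D\subseteq I_z;\\ D\cup(H_e(\rho)\cap\Omega),&\text{if }D\not\subseteq I_z,\text{ the epoch is a test }(\rho,d),\text{ and }d\notin D;\\ \Omega,&\text{otherwise.}\end{cases}$$
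The grammar enumerates its intended set, finitely many numbers per stage, until it is *discarded*.

The grammar is *protected* if the $\sigma$ of the current round has been found and either

- $D\subseteq B$, or
- $t=\mathsf o$ and $D\subseteq I_z$.

The intended set of a protected grammar is $D$. When an epoch ends, its unprotected grammars are discarded. When a round ends, all its grammars are discarded. At the start of every epoch, with new bound $z$, each discarded grammar $g(r,D)$ is enlarged to $I_{z+r+1}$. Discarded grammars enumerate nothing else.

On input $\tau$, our learner conjectures $\Omega\cup\{\top\}$ if $\top$ has appeared. Failing that, it conjectures $\mathrm{content}(\tau)$ if $\bot$ has appeared. Otherwise it outputs $g(r,D_r)$, where $r=|\tau|$ and $D_r=\mathrm{content}(\tau)\cap I_r$.

The class in column $e$ depends on the outcome of the construction.

- (I) There are infinitely many rounds. The class is $\{\Omega\}$.
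- (II) There is a last epoch, and it is a search. The class is $\{\Omega\}$.
- (III) There is a last epoch, and it is a test $(\rho,d)$. The class is $\{\mathrm{content}(\rho),\,H_e(\rho),\,\Omega\cup\{\top\}\}$. Here $H_e(\rho)\subseteq\Omega-\{d\}$.
- (IV) There is a last round, and it has infinitely many epochs. The class is $\{B\}\cup\mathcal W_t$, where
$$\mathcal W_{\mathsf u}=\{\Omega\cup\{\top\}\},\qquad \mathcal W_{\mathsf i}=\{F\cup\{\bot\}:F\subset\Omega\text{ finite}\},\qquad \mathcal W_{\mathsf o}=\{F\subset\Omega:F\ne\emptyset\text{ finite}\}.$$

Relative to every member of $\mathcal W_t$, the set $\Omega$ has kind $t$.

**Claim 15.** *Our learner is a $\mathbf{Bc}[t]$-learner for this class.*

*Proof.* Members containing $\top$ or $\bot$ are clearly identified. Conjectures made after one of these symbols appears contain that symbol and never shrink. So they take part in no return, and we need only consider the grammars $g(r,D_r)$.

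In (I), all these grammars enumerate $\Omega$. The learner succeeds and makes no return.

In (II) and (III), almost all grammars on a text belong to the last epoch. A target contained in $I_z$ is identified by the first clause in the definition of the intended set. Any other target is identified by the third clause in (II), and by the second in (III). In (IV), on a text for a member $L\subseteq\Omega$, eventually $D_r=L$ and the grammar is protected. So identification succeeds in all cases.

Call a grammar *kept* if it is never discarded. A kept grammar is either a protected grammar of the last round or a grammar of the last epoch. Along a text, the languages of kept grammars never shrink, and the one at time $r$ contains $D_r$.

Two kept grammars cannot be the two ends of a return. Suppose that those at times $r$ and $r''$ denote the same language, and that the grammar at a time $r'$ between them denotes another. The middle grammar must be discarded. Hence the first is not from a last epoch. It is therefore protected and denotes $D_r$. It follows that $D_{r''}\subseteq D_r$, and so $D_{r'}=D_r$. The middle grammar belongs to the same round as the first, and its bound is at least as large. So it is protected and kept, a contradiction.

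In (II) and (III), let $z$ be the last bound. The discarded grammars on a text denote the pairwise different sets $I_{z+r+1}$. No kept grammar denotes such a set, since its language is contained in $I_z$, or omits $d\in I_z$, or equals $\Omega$. Thus there is no return at all.

In (IV), discarded grammars denote $\Omega$ and kept grammars denote finite sets. So every return is to $\Omega$, by a discarded grammar $g(r,D_r)$ that comes after a protected grammar of the last round. This forces $D_r\not\subseteq B$. Every member of the class containing the data then lies in $\mathcal W_t$, and the return has kind $t$. ∎

**Claim 16.** *If $M_e$ is a $\mathbf{Bc}[Q]$-learner for this class, then $t\in Q$ or $\mathsf{cu}\subseteq Q$.*

*Proof.* Outcome (I) is impossible. Indeed, $M_e$ would have a locking sequence $\alpha_k$ for $\Omega$, and round $k$ would never end. Outcome (II) is impossible because $M_e$ would identify $\Omega$, so the search would succeed.

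In (III), Lemma 5 gives a return to $H_e(\rho)$ on data from $H_e(\rho)$. This return has kind $\mathsf c$ relative to $H_e(\rho)$, and kind $\mathsf u$ relative to $\Omega\cup\{\top\}$. Hence $\mathsf{cu}\subseteq Q$.

In (IV), all tests of the last round end and the round is never cut off. So $H_e(\sigma)=H_e(\tau_n)=\Omega$ for all $n$. Since $M_e$ identifies $B$, we have $H_e(\sigma\#^n)=B$ for large $n$. For such $n$, the learner $M_e$ returns to $\Omega$ at $\tau_n$. Some member of $\mathcal W_t$ contains $\mathrm{content}(\tau_n)$, and so $t\in Q$. ∎

The union over all columns is the required class. ∎

**Corollary 17.** *$\mathbf{Bc}[P]\subseteq\mathbf{Bc}[Q]$ if and only if $P\subseteq Q$ or $\mathsf{cu}\subseteq Q$. There are exactly thirteen levels.*

**Proof.** The condition is sufficient by Theorem 4(d). If it fails, choose $t\in P-Q$. Apply Theorem 4(e) if $t=\mathsf c$, and Theorem 14 otherwise. Thus the four sets containing $\mathsf{cu}$ give $\mathbf{Bc}$, and the other twelve give pairwise different, smaller levels. ∎

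## 7 Summary and Open Problems

The table collects Corollaries 10, 13 and 17, for $n\ge2$ or $n=*$. The entry "separate" means that each listed $P$ gives a level which no other set of kinds gives in that column.

| Permitted kinds $P$ | $\mathbf{Ex}[P]$ | $\mathbf{Fex}_n[P]$ | $\mathbf{Bc}[P]$ |
|---|---|---|---|
| $\emptyset$, $\mathsf c$ | $\mathbf{DecEx}$ | $\mathbf{DecEx}$ | separate |
| $\mathsf u$, $\mathsf i$, $\mathsf{ui}$ | separate | $\mathbf{Ex}[P]$ | separate |
| $\mathsf o$, $\mathsf{uo}$, $\mathsf{oi}$, $\mathsf{uoi}$, $\mathsf{co}$ | $\mathbf{Ex}$ | $\mathbf{Ex}$ | separate |
| $\mathsf{cu}$ | $\mathbf{Ex}$ | $\mathbf{Ex}$ | $\mathbf{Bc}$ |
| $\mathsf{ci}$, $\mathsf{coi}$ | $\mathbf{Ex}$ | separate | separate |
| $\mathsf{cuo}$, $\mathsf{cui}$ | $\mathbf{Ex}$ | separate | $\mathbf{Bc}$ |
| $\mathsf{cuoi}$ | $\mathbf{Ex}$ | $\mathbf{Fex}_n$ | $\mathbf{Bc}$ |
| Number of levels | 5 | 10 | 13 |

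The minimal sets of kinds that give full power are $\mathsf o$, $\mathsf{cu}$ and $\mathsf{ci}$ for **Ex**. For **Bc** the only one is $\mathsf{cu}$, and for $\mathbf{Fex}_n$ all four kinds are needed.

Two questions are not settled here.

(a) What are all the inclusions of the five vacillatory levels above **Ex** in the thirteen behaviourally correct levels?

(b) The non inverted-U-shaped learning of [4] also constrains the conjectures between the two ends of a return. What levels arise when it is combined with the sixteen constraints?
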